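# Minimax Double-Smoothing Estimation of a Conditional Distribution Function under an Arbitrary Left-Truncation Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the minimax mean absolute error for estimating a conditional distribution function $F(y|x)$ at a point from left-truncated data. The probability $G(t)$ of observing a positive response $t$ may tend to zero in any manner as $t\to0$. The conditional hazard lies in a known Hölder class, with smoothness $\beta$ in a $d$-dimensional covariate and $s$ in the response. The covariate density is unknown, and bounded above and below near $x$. One estimator, which does not use $G$, attains the minimax order for every such $G$ and every sample size, for independent data and for dependent data satisfying a variance inequality. The rate for untruncated data is attainable if and only if $\int_0^1G^{-\beta/(\beta+d)}<\infty$. If $G(t)$ is of order $t^a$ with $a>1+d/\beta$ and $s>0$, estimators that use only the ranks of the small observations are suboptimal by a power of $n$. The upper and lower bounds extend to truncation that depends on the covariate, in any manner if $\beta\le1$ and under a design condition otherwise.

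**Keywords** conditional distribution function; left-truncated data; double smoothing; minimax rate; positivity; α-mixing

**2000 Mathematics Subject Classification** 62G05; 62G20; 62N02

## 1 Introduction

A double-smoothing estimator of a conditional distribution function smooths in the response as well as in the covariate. For complete data such estimators were studied in [20,18]. For left-truncated data, [10] considered a kernel estimator, [11] a local polynomial single-smoothing estimator, and [19] a local linear double-smoothing estimator. Then [6] proved the asymptotic normality of the local polynomial double-smoothing (LPDS) estimator under α-mixing.

These estimators weight an observation by an estimate of $1/G(Y)$, where $G$ is the distribution function of the truncation variable. In [6] the weights are kept bounded by assuming that $G$ is positive at the lower endpoint of the response. This assumption excludes lifetimes and entry times that both start at zero, and in particular length-biased sampling, where $G(t)$ is proportional to $t$. Without covariates, the root-$n$ theory of the Lynden-Bell estimator [12] requires Woodroofe's condition $\int \mathrm dF/G<\infty$, see [17,15]. The asymptotic variance in [6] is finite only if the conditional version of this integral is finite.

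Two questions therefore arise. How well can $F(y|x)$ be estimated when these conditions fail? And can smoothing in the response ever improve the rate? In the limit theorem of [6] it only contributes a bias term.

We answer both questions for hazards with known Hölder smoothness $\beta>0$ in a $d$-dimensional covariate and $s\ge0$ in the response. Suppose that the truncation variable is independent of the other variables, and that the unknown covariate density is bounded above and below near $x$. Then the minimax mean absolute error is of order

$$R_n(G)=\inf_{0\le b\le1}\Big\{b^{s+1}+n^{-\frac{\beta}{2\beta+d}}\Big(\int_b^1G(t)^{-\frac{\beta}{\beta+d}}\mathrm dt\Big)^{\frac{\beta+d}{2\beta+d}}\Big\},\tag{1.1}$$

uniformly in $n$ and in all $G$ with $G(1)$ bounded away from zero. Thus Woodroofe's integral is not the relevant one in the presence of covariates. If $G(t)$ is of order $t^a$, that integral diverges for $a\ge1$, but the rate $n^{-\beta/(2\beta+d)}$ of [14] survives for all $a<1+d/\beta$. For $a>1+d/\beta$, smoothness in the response improves the exponent. We prove that the LPDS estimator and the rank-based single-smoothing estimators cannot realize this improvement. Formula (1.1) is a special case of a result for truncation that may depend on the covariate.

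Several ideas come from earlier work. The link between the risk of a functional and its hardest two-point problem is due to [3]. Slow rates caused by small selection probabilities were studied in [9,4], and pointwise rates under a degenerate design in [5]. The closest result known to us is [13], which finds minimax risks and a phase transition for linear functionals of a regression function without overlap. There the design is observed and there is no truncation. Minimax rates for a conditional hazard with an at-risk density bounded below are given in [2]. Our estimator builds on the life-table and product-limit constructions of [8,7]. It adds a covariate bandwidth that changes with the level of the response, and polynomial extrapolation in the response.

Section 2 describes the model and the estimator. Section 3 states the matching bounds. Section 4 treats polynomial truncation and compares estimators, and Section 5 contains the proofs.

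## 2 Estimator

### 2.1 Background for the left-truncation model

Let $X\in\mathbb R^d$, $Y>0$ and $T\ge0$ have joint law $\mathbb P$, with $Y$ and $T$ conditionally independent given $X$. This includes the model of [6], where $T$ is independent of $(X,Y)$. A triple is recorded only if $Y\ge T$. We assume $\theta=\mathbb P(Y\ge T)>0$ and write $P=\mathbb P(\,\cdot\,|Y\ge T)$. The observations $O_i=(X_i,Y_i,T_i)$, $1\le i\le n$, each have law $P$. Under $P$,

$$\text{the law of }Y\text{ given }(X,T)\text{ is }F(\cdot|X)\text{ conditioned on }[T,\infty).\tag{2.1}$$

Fix $x$, and let $B(h)$ be the closed ball of radius $h$ around $x$ in the maximum norm. For $z\in B(1)$ and $y\in[0,1]$ write

$$F(y|z)=1-e^{-H(y|z)},\qquad H(y|z)=\int_0^y\lambda(t|z)\,\mathrm dt .$$

For $\nu>0$, let $\|g\|_\nu$ be the largest of the supremum norms of the derivatives of $g$ up to order $m=\lceil\nu\rceil-1$ and of the $(\nu-m)$-Hölder constants of those of order $m$. Put $\|g\|_0=\sup|g|$. The class $\mathcal H(\beta,s,L)$ consists of the hazards satisfying

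$$\|\lambda(t|\cdot)\|_\beta\le L\ \text{ on }B(1),\qquad \|\lambda(\cdot|z)\|_s\le L\ \text{ on }[0,1],$$

for all $t\in[0,1]$ and $z\in B(1)$. For $s=0$ no smoothness in the response is assumed.

The information available near $(x,t)$ is measured by

$$N(h,t)=nP(X\in B(h),\,T\le t).$$

Define

$$r_n(P)=\inf\Big\{b^{s+1}+\int_b^1h(t)^\beta\mathrm dt+\Big(\int_b^1\frac{\mathrm dt}{N(h(t),t)}\Big)^{1/2}\Big\}.\tag{2.2}$$

The infimum is over $b\in[0,1]$ and measurable $h:(b,1]\to(0,1]$, with $1/0=\infty$. The three terms are the error of extrapolating to $[0,b]$, the smoothing bias and the stochastic error. The choice $b=1$ shows that $r_n(P)\le1$.

### 2.2 Estimator

Let $\mathcal D=\{1,1/2,1/4,\dots\}$ and $t_k=2^{-k}$. For $0<\rho\le1$ put

$$K(\rho)=\Big\lfloor\frac{\log_2(1/\rho)}{s+1}\Big\rfloor,\qquad b(\rho)=2^{-K(\rho)},$$

so that

$$\rho\le b(\rho)^{s+1}\le b(\rho),\qquad b(\rho)^{s+1}<2^{s+1}\rho.\tag{2.3}$$

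With $\min\emptyset=\infty$, define

$$h_k(\rho)=\min\{h\in\mathcal D:\rho h^\beta N(h,t_k)\ge1\},\qquad \Phi(\rho)=\sum_{k=1}^{K(\rho)}t_kh_k(\rho)^\beta,$$

$$\rho_0=\min\{\rho\in\mathcal D:\Phi(\rho)\le\rho\}.$$

Both $h_k$ and $\Phi$ are nonincreasing. Since $\Phi(1)=0$ and $\Phi(\rho)=\infty$ for small $\rho$, the number $\rho_0$ is well defined. Let $\widehat h_k$, $\widehat\Phi$ and $\widehat\rho_0$ be the same quantities computed from the counts

$$\widehat N(h,t)=\#\{i:X_i\in B(h),\ T_i\le t\}.$$

**Step 1** (Tuning). Put $\widehat\rho=\min\{1,2^{\lceil\beta\rceil+3}\widehat\rho_0\}$, $K=K(\widehat\rho)$ and $b=2^{-K}$. If $K=0$, set $\widehat F=0$ and stop.

**Step 2** (Smoothing in the covariate). Let $\mathbf q_h(z)$ be the vector of monomials of $(z-x)/h$ of degree less than $\beta$, with first entry 1. For $y\in[0,1]$ let $J_k=(t_k,2t_k]\cap(0,y]$. Regress $I(Y_i\in J_k)$ on $\mathbf q_h(X_i)$ by least squares, using the indices $i$ with

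$$X_i\in B(h),\qquad T_i\le t_k<Y_i.$$

Call the intercept $\widetilde p_k$. Set $\widetilde p_k=0$ if the Gram matrix is singular or $h=\infty$.

Let $g_k(v)=-\log(1-v')$, where $v'$ is the point of $[-t_k,\,1-e^{-(L+1)t_k}]$ nearest to $v$. Put $\widehat A_k(y;h)=g_k(\widetilde p_k)$ and

$$\widehat D(y)=\sum_{k=1}^K\int_1^2\widehat A_k\big(y;\widehat h_k(\widehat\rho/u)\big)\,\mathrm du,\qquad b\le y\le1 .$$

This estimates $H(y|x)-H(b|x)$. Each integral is a finite weighted average.

**Step 3** (Smoothing in the response). Let $m=\lceil s\rceil$. Let $\widehat\Pi$ be the polynomial of degree at most $m$ that agrees with $\widehat D$ at $y_j=b(1+j/m)$, $0\le j\le m$. If $m=0$, take $\widehat\Pi=0$. Extend $\widehat D$ to $[0,b)$ by $\widehat\Pi$, and define

$$\widehat F(y|x)=1-\exp\big(-\max\{\widehat D(y)-\widehat D(0),\,0\}\big),\qquad 0\le y\le1.\tag{2.4}$$

**Remark 2.1** The estimator uses $\beta$, $s$ and $L$, but nothing about the law of $(X,T)$ or the dependence. By (2.1), the observations used in the $k$th regression are not truncated on $(t_k,2t_k]$, so no inverse weights are needed.

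## 3 Assumptions and the Main Results

We use the following conditions.

(A1) $\lambda\in\mathcal H(\beta,s,L)$.

(A2) There is $\kappa\ge1$ such that $\mathrm{Var}\big(\sum_{i=1}^ng(O_i)\big)\le\kappa nEg^2(O_1)$ for every bounded $g$ that vanishes when $X\notin B(1)$.

(A3) There is $c_0>0$ such that, for all $h,t\in(0,1]$ with $N(h,t)>0$, the smallest eigenvalue of $E[\mathbf q_h(X)\mathbf q_h(X)^{\mathrm T}\,|\,X\in B(h),T\le t]$ is at least $c_0$.

**Remark 3.1** Condition (A3) always holds when $\beta\le1$. Condition (A2) holds for independent data, and for stationary data whose maximal correlations are summable. The latter covers a stationary Gaussian AR(1) covariate with conditionally independent pairs $(Y_i,T_i)$, as in the simulation of [6]. By Lemma 5.1, (A2) also holds for stationary α-mixing data with $\alpha(k)=O(k^{-\gamma})$, $\gamma>2$, if the laws of $(O_1,O_{1+k})$ are bounded by a fixed multiple of $P\otimes P$. In comparison, [6] requires $\gamma>3$, but bounds only the joint densities of the covariates.

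**Theorem 3.1** *Under* (A1)-(A3), *for every $n\ge1$,*

$$\sup_{0\le y\le1}E\big|\widehat F(y|x)-F(y|x)\big|\le C\,r_n(P),$$

*where $C$ depends only on $\beta,s,d,L,\kappa$ and $c_0$.*

The next theorem shows that this order cannot be improved near any model whose hazard is bounded below and lies well inside the class.

**Theorem 3.2** *Let $P_0$ be any model whose hazard satisfies $\lambda_0\in\mathcal H(\beta,s,L/2)$ and $\lambda_0\ge\ell>0$. Let $y\in(0,1]$ and $n\ge1$. There is a model $P_1$ with the following properties.*

(i) *Its hazard lies in $\mathcal H(\beta,s,L)$, and the latent law of $T$ given $X$ is the same as for $P_0$.*

(ii) *Both $\mathrm dP_1/\mathrm dP_0$ and the ratio of the latent covariate laws lie in $[1/2,2]$.*

(iii) *Every estimator $\widetilde F$ based on $n$ independent observations satisfies*

$$\max_{j=0,1}E_j\big|\widetilde F-F_j(y|x)\big|\ge c\,r_n(P_0),$$

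*where $c>0$ depends only on $\beta,s,d,L,\ell$ and $y$.*

By (ii), $r_n(P_1)$ and $r_n(P_0)$ agree up to a factor $\sqrt2$. If $P_0$ satisfies (A3), then so does $P_1$, with constant $c_0/4$.

We now specialize to independent truncation. Fix $0<c_1\le2^{-d-1}$. Let $\mathcal P(G)$ be the class of models satisfying (A1) and (A2) in which $T$ has distribution function $G$ and is independent of $(X,Y)$, and $X$ has a latent density lying in $[c_1,1/c_1]$ on $B(1)$.

**Theorem 3.3** *Let $y\in(0,1]$. For every $n\ge1$ and every $G$ with $G(1)\ge c_1$,*

$$cR_n(G)\le\inf_{\widetilde F}\sup_{\mathcal P(G)}E|\widetilde F-F(y|x)|\le\sup_{\mathcal P(G)}E|\widehat F(y|x)-F(y|x)|\le CR_n(G),$$

*where $R_n(G)$ is given by* (1.1). *The infimum includes estimators that know $G$. The constants $c,C>0$ depend on neither $n$ nor $G$. In particular, for fixed $G$ the minimax risk is $O(n^{-\beta/(2\beta+d)})$ if and only if*

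$$\int_0^1G(t)^{-\beta/(\beta+d)}\mathrm dt<\infty.\tag{3.1}$$

**Remark 3.2** No regularity is required of $G$. It may have atoms and flat parts, or vanish faster than any power. Setting $d=0$ in (3.1) gives Woodroofe's condition for a density bounded above and below. For $d\ge1$ the condition is weaker, because the covariate window can be widened at those response levels where observations are scarce.

**Remark 3.3** Theorem 3.1 also bounds $E\int_0^1|\widehat F(y|x)-F(y|x)|\mathrm dy$. This loss is not increased when $\widehat F(\cdot|x)$ is replaced by its increasing rearrangement [1], so a monotone estimator attains the same integrated bound. We do not address adaptation to unknown $(\beta,s,L)$, an unknown lower endpoint, or limit distributions.

## 4 Polynomial Truncation and Comparison of Estimators

We write $a_n\asymp b_n$ when the ratio is bounded above and away from zero.

**Corollary 4.1** *If $G(t)\asymp t^a$ on $(0,1]$ with $a>0$, then as $n\to\infty$,*

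$$R_n(G)\asymp\begin{cases}n^{-\frac{\beta}{2\beta+d}},&a<1+d/\beta,\\[2pt] n^{-\frac{\beta}{2\beta+d}}(\log n)^{\frac{\beta+d}{2\beta+d}},&a=1+d/\beta,\\[2pt] n^{-\frac{s+1}{1+a+s(2+d/\beta)}},&a>1+d/\beta.\end{cases}$$

In the third case the exponent is strictly increasing in $s$. It equals $1/(1+a)$ at $s=0$ and tends to the untruncated exponent $\beta/(2\beta+d)$ as $s\to\infty$.

Call an estimator of $F(y|x)$ *rank-based near the origin* if it is unchanged when all $Y_i,T_i$ are replaced by $\pi(Y_i),\pi(T_i)$. Here $\pi$ is any increasing homeomorphism of $[0,\infty)$ that is the identity on $[y/2,\infty)$.

The Lynden-Bell weights depend only on ranks. So the single-smoothing estimator of [11] has this property, as does the conditional product-limit estimator of [7], for any covariate bandwidth that is deterministic or chosen from the covariates and the ranks. The estimators of [10,19,6] have it too, for any polynomial order, when the response kernel is supported in $[-1,1]$ and its bandwidth is deterministic and at most $y/2$.

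**Theorem 4.1** *Let $a>0$, $y\in(0,1]$, $\beta>0$ and $s\ge0$. There is $c>0$ such that the following holds for all large $n$. If $\widetilde F$ is rank-based near the origin, then*

$$E|\widetilde F-F(y|x)|\ge c\,n^{-1/(1+a)}$$

*in some model with independent observations in which $X,Y,T$ are independent, $X$ is uniform on $B(1)$, $\lambda\in\mathcal H(\beta,s,2)$, and $(t/2)^a\le G(t)\le t^a$ on $[0,1]$.*

For $a>1+d/\beta$ and $s>0$, all these estimators are therefore worse than (2.4) by a power of $n$ in the worst case. Convolution in the response does not help, since the gain comes from extrapolating into the region with few observations.

The alternative in Theorem 3.2 changes the covariate law. This is unavoidable: under truncation, knowing the covariate law can change the minimax rate.

**Theorem 4.2** *Let $G(t)=t^a$ on $[0,1]$ with $a>1$, and let $y\in(0,1]$. Over the models in $\mathcal P(G)$ in which the latent $X$ is uniform on $B(1)$, the minimax mean absolute error for $F(y|x)$ is of order*

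$$n^{-\frac{\beta}{2\beta+d}}+n^{-\frac{s+1}{2s+1+a}}.$$

Table 1 illustrates these results. The asymptotic variance of [6] is infinite in every row when the hazard is bounded below.

Table 1: The exponent $e$ in the minimax rate $n^{-e}$, for $d=1$, $\beta=2$ and $G(t)=t^a$.

| $a$ | $s=0$ | $s=1$ | $s=2$ | $s=2$, covariate law known |
|---|---|---|---|---|
| 5/4 | 2/5 | 2/5 | 2/5 | 2/5 |
| 2 | 1/3 | 4/11 | 3/8 | 2/5 |
| 3 | 1/4 | 4/13 | 1/3 | 3/8 |
| 5 | 1/6 | 4/17 | 3/11 | 3/10 |

## 5 Proofs of the Main Results

Below, $c$ and $C$ are positive constants that depend only on the parameters allowed in the statement being proved.

We use Le Cam's two-point bound [16, Chapter 2]. If two sample laws are within total variation distance $1/2$, then under one of them any estimator has mean absolute error at least one quarter of the difference between the two targets. For $n$ independent observations this applies when $n\chi^2(P_1,P_0)\le\log2$.

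**Lemma 5.1** *Let $(O_i)$ be stationary. Suppose that, for some $A\ge1$, $\gamma>2$ and all $k\ge1$, we have $\alpha(k)\le Ak^{-\gamma}$ and the law of $(O_1,O_{1+k})$ is at most $A\,P\otimes P$. Then* (A2) *holds with $\kappa$ depending only on $A$ and $\gamma$.*

**Proof** It suffices to treat $g\ge0$. Put $p(v)=P(g>v)$. The covariance of $I(g(O_1)>v)$ and $I(g(O_{1+k})>w)$ is at most $A\min\{p(v)p(w),k^{-\gamma}\}$ in absolute value. Summing over $k$ and integrating over $v$ and $w$ gives

$$\sum_{k\ge1}|\mathrm{Cov}(g(O_1),g(O_{1+k}))|\le C\Big(\int_0^\infty p(v)^{1-1/\gamma}\mathrm dv\Big)^2.$$

Since $p(v)\le\min\{1,Eg^2/v^2\}$ and $2(1-1/\gamma)>1$, the right side is at most $CEg^2$. □

**Lemma 5.2** $c\rho_0\le r_n(P)\le C\rho_0$.

**Proof** In (2.2) take $b=b(\rho_0)$ and $h(t)=h_k(\rho_0)$ on $(t_k,2t_k]$. Then $1/N(h(t),t)\le\rho_0h(t)^\beta$ and $\int_b^1h^\beta\le\rho_0$. By (2.3), $r_n(P)\le(2^{s+1}+2)\rho_0$.

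Conversely, let $b$ and $h(\cdot)$ give a value at most $r$ in (2.2). Let $\rho\in\mathcal D$ satisfy $\rho\ge2^{s+\beta+3}r$. If there is no such $\rho$, then $\rho_0\le1\le Cr$. Put

$$w(t)=h(t)^\beta+\frac1{\rho N(h(t),t)},\qquad\text{so that}\quad\int_b^1w\le r+\frac{r^2}{\rho}\le2r.$$

For $1\le k\le K(\rho)$, (2.3) gives $t_k\ge2b$ and $t_k\ge\rho$. The average $\bar w_k$ of $w$ over $(t_k/2,t_k]$ is therefore at most $4r/\rho<1$.

Choose $t$ in this interval with $w(t)\le\bar w_k$. Let $\eta$ be the smallest element of $\mathcal D$ with $\eta^\beta\ge w(t)$. Then $\eta\ge h(t)$, and so $\rho\eta^\beta N(\eta,t_k)\ge1$. Hence $h_k(\rho)^\beta\le2^\beta\bar w_k$. Summing gives $\Phi(\rho)\le2^{\beta+2}r\le\rho$, and thus $\rho_0\le Cr$. □

**Lemma 5.3** *Let $\rho_1=\rho_0/2$. There are numbers $0\le v_k\le t_k^s$, $1\le k\le K(\rho_1)$, such that*

$$\sum_kt_kv_k=2^{-\beta}\rho_1,\qquad \rho_1v_kN(v_k^{1/\beta},t_k)<1.\tag{5.1}$$

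**Proof** By minimality of $\rho_0$, we have $\Phi(\rho_1)>\rho_1$. Put $\eta_k=\min\{h_k(\rho_1)/2,1\}$. The definition of $h_k$ gives $\rho_1\eta_k^\beta N(\eta_k,t_k)<1$.

Let $v_k'=\min\{\eta_k^\beta,t_k^s\}$. If $v'_k=t_k^s$ for some $k$, then $\sum t_kv_k'\ge b(\rho_1)^{s+1}\ge\rho_1$. Otherwise every $h_k(\rho_1)$ equals $2\eta_k$, and $\sum t_kv_k'=2^{-\beta}\Phi(\rho_1)>2^{-\beta}\rho_1$. Multiply the $v'_k$ by a common factor at most 1 to obtain the equality in (5.1). The inequality follows because $N$ is nondecreasing in $h$. □

**Lemma 5.4** *Under* (A2), *the inequalities $2^{-\beta-2}\rho_0<\widehat\rho_0\le2\rho_0$ hold with probability at least $1-C\rho_0$.*

**Proof** By (A2), $\mathrm{Var}\,\widehat N(h,t)\le\kappa N(h,t)$.

For the upper bound we may assume $\rho_0<1$. Put $N_k=N(h_k(\rho_0),t_k)$ for $k\le K(\rho_0)$. By (2.3),

$$\sum_kN_k^{-1}\le\rho_0\sum_kh_k(\rho_0)^\beta\le\rho_0\,\Phi(\rho_0)/b(\rho_0)\le\rho_0.$$

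By Chebyshev's inequality, $\widehat N(h_k(\rho_0),t_k)\ge N_k/2$ for all these $k$ with probability at least $1-4\kappa\rho_0$. On this event $\widehat h_k(2\rho_0)\le h_k(\rho_0)$. Hence $\widehat\Phi(2\rho_0)\le\rho_0$, and $\widehat\rho_0\le2\rho_0$.

For the lower bound use Lemma 5.3. If $v_k>0$, then

$$P\big(\widehat N(v_k^{1/\beta},t_k)\ge2/(\rho_1v_k)\big)\le\kappa\rho_1v_k.$$

Moreover $\sum v_k\le\rho_1/b(\rho_1)\le1$. So with probability at least $1-\kappa\rho_1$, none of these events occurs. In that case, for every $\rho\le2^{-\beta-1}\rho_1$ we have $\widehat h_k(\rho)^\beta>v_k$ for all $k\le K(\rho_1)$. It follows that $\widehat\Phi(\rho)\ge2^{-\beta}\rho_1>\rho$. □

**Lemma 5.5** *Assume* (A1)-(A3). *Let $h_1,\dots,h_K\in\mathcal D$ be deterministic, with $N_k=N(h_k,t_k)>0$. For $y\in[0,1]$ put $A_k=\int_{J_k}\lambda(t|x)\mathrm dt$. Then*

$$E\Big|\sum_{k=1}^K\big(\widehat A_k(y;h_k)-A_k\big)\Big|\le C\Big\{\sum_kt_kh_k^\beta+\sum_k\frac1{N_k}+\Big(\sum_k\frac{t_k}{N_k}\Big)^{1/2}\Big\}.$$

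**Proof** Let $p_k(z)=1-\exp\{-\int_{J_k}\lambda(t|z)\mathrm dt\}$. By (A1), $\|p_k\|_\beta\le Ct_k$. Define

$$U_{ik}=I(X_i\in B(h_k),\,T_i\le t_k<Y_i),\qquad\varepsilon_{ik}=U_{ik}\{I(Y_i\in J_k)-p_k(X_i)\},$$

$$\widehat M_k=\sum_iU_{ik}\mathbf q_{h_k}(X_i)\mathbf q_{h_k}(X_i)^{\mathrm T},\qquad M_k=E\widehat M_k,\qquad\mathbf Z_k=\sum_i\mathbf q_{h_k}(X_i)\varepsilon_{ik}.$$

By (2.1),

$$E[\varepsilon_{ik}\,|\,X_i,T_i,U_{ik}]=0,\qquad nE\varepsilon_{ik}^2\le Ct_kN_k.\tag{5.2}$$

Also $P(Y>t_k|X,T)\ge e^{-L}$ when $X\in B(1)$ and $T\le t_k$. So by (A3) the smallest eigenvalue of $M_k$ is at least $c_2N_k$, where $c_2=c_0e^{-L}$.

Put $\delta_k=\|\widehat M_k-M_k\|/N_k$ and $\zeta_k=e_1^{\mathrm T}M_k^{-1}\mathbf Z_k$, where $e_1$ is the first coordinate vector. Applying (A2) to each entry gives

$$E\delta_k^2\le C/N_k,\qquad E|\mathbf Z_k|^2\le Ct_kN_k,\qquad E\zeta_k^2\le Ct_k/N_k.\tag{5.3}$$

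On the event $\delta_k\le c_2/2$ we have

$$\|\widehat M_k^{-1}\|\le C/N_k,\qquad\|\widehat M_k^{-1}-M_k^{-1}\|\le C\delta_k/N_k,\qquad\sum_iU_{ik}\le CN_k.$$

Least squares reproduces the Taylor polynomial of $p_k$ at $x$, and this polynomial differs from $p_k$ by at most $Ct_kh_k^\beta$ on $B(h_k)$. Hence, on the same event,

$$|\widetilde p_k-p_k(x)-\zeta_k|\le C\big(t_kh_k^\beta+\delta_k|\mathbf Z_k|/N_k\big).$$

The complementary event has probability at most $C/N_k$. The function $g_k$ is $C$-Lipschitz and bounded by $(L+1)t_k$. By (5.3) and the Cauchy-Schwarz inequality,

$$E\big|g_k(\widetilde p_k)-g_k(p_k(x)+\zeta_k)\big|\le C(t_kh_k^\beta+1/N_k).$$

Next, $g_k(p_k(x))=A_k$, and $g_k(v)=-\log(1-v)$ for $|v-p_k(x)|\le ct_k$. Use Taylor's formula when $|\zeta_k|\le ct_k$ and the Lipschitz bound otherwise. This gives

$$\Big|g_k(p_k(x)+\zeta_k)-A_k-\frac{\zeta_k}{1-p_k(x)}\Big|\le\frac{C\zeta_k^2}{t_k},$$

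and the right side has mean at most $C/N_k$.

It remains to bound the sum of the linear terms. It equals

$$\sum_k\frac{\zeta_k}{1-p_k(x)}=\sum_{i=1}^n\sum_ka_k(X_i)\varepsilon_{ik},$$

with deterministic functions $a_k$ satisfying $|a_k|\le C/N_k$ on $B(h_k)$. If $l>k$, then $2t_l\le t_k$, so on $\{U_{ik}=1\}$ the variable $\varepsilon_{il}$ is a function of $(X_i,T_i)$. By (5.2), for fixed $i$ the terms $a_k(X_i)\varepsilon_{ik}$ are centered and orthogonal. Condition (A2) now bounds the second moment of the double sum by $C\sum_kt_k/N_k$. □

**Proof of Theorem 3.1** For $\rho\in\mathcal D$, let $\widehat F_\rho$ and $\widehat D_\rho$ be the estimators computed with $\rho$ in place of $\widehat\rho$. We first show that

$$\sup_yE|\widehat F_\rho(y|x)-F(y|x)|\le C\rho\qquad\text{if }\rho\ge\min\{1,2\rho_0\}.\tag{5.4}$$

If $K(\rho)=0$, this follows from (2.3). Otherwise $\rho\ge2\rho_0$. Put $K=K(\rho)$, $b=b(\rho)$, $\bar h_k=h_k(\rho/2)$ and $D(y)=H(y|x)-H(b|x)$. Then

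$$\sum_{k\le K}t_k\bar h_k^\beta\le\Phi(\rho_0)\le\rho.\tag{5.5}$$

*Deterministic bandwidths.* Fix $u\in[1,2]$. The bandwidths $h_k=h_k(\rho/u)$ satisfy $h_k\le\bar h_k$ and $1/N_k\le\rho h_k^\beta$. By (5.5) and (2.3),

$$\sum t_kh_k^\beta\le\rho,\qquad\sum t_k/N_k\le\rho^2,\qquad\sum1/N_k\le\rho^2/b\le\rho.$$

Lemma 5.5 then gives, for $y\in[b,1]$,

$$E\Big|\sum_{k\le K}\widehat A_k(y;h_k(\rho/u))-D(y)\Big|\le C\rho.\tag{5.6}$$

*Estimated bandwidths.* Fix $k$, and put $a_h=\rho h^\beta N(h,t_k)$ and $\widehat a_h=\rho h^\beta\widehat N(h,t_k)$. If $\widehat h_k(\rho/u)\ne h_k(\rho/u)$, let $h$ be the smaller of the two. Then $h\in\mathcal D$, $h\le\bar h_k$, and exactly one of $a_h\ge u$ and $\widehat a_h\ge u$ holds. For given $h$, the set of such $u\in[1,2]$ has length at most

$$|\min(\widehat a_h,2)-\min(a_h,2)|\le2\sqrt2\,\big|\widehat a_h^{1/2}-a_h^{1/2}\big|\le2\sqrt2\,|\widehat a_h-a_h|/a_h^{1/2}.$$

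By (A2), its expected length is at most $2(2\kappa\rho h^\beta)^{1/2}$. This also holds if $a_h=0$, since then $\widehat a_h=0$ almost surely.

Sum the geometric series over $h\le\bar h_k$ and use $|\widehat A_k|\le(L+1)t_k$. We obtain

$$\sum_{k\le K}\int_1^2E\big|\widehat A_k(y;\widehat h_k(\rho/u))-\widehat A_k(y;h_k(\rho/u))\big|\mathrm du\le C\sum_{k\le K}t_k(\rho\bar h_k^\beta)^{1/2}\le C\rho.$$

The last step uses the Cauchy-Schwarz inequality, $\sum t_k\le1$ and (5.5). Together with (5.6), this gives $E|\widehat D_\rho(y)-D(y)|\le C\rho$ on $[b,1]$.

*Extrapolation.* By (A1), $D$ differs from a polynomial of degree at most $m$ by at most $Cb^{s+1}$ on $[0,2b]$. For $m\ge1$, the Lagrange basis for the nodes $y_j$ is bounded on $[0,b]$ by a constant depending only on $m$. Hence

$$\sup_{y<b}|\widehat D_\rho(y)-D(y)|\le Cb^{s+1}+C\sum_{j=0}^m|\widehat D_\rho(y_j)-D(y_j)|.$$

For $m=0$ the left side is at most $Lb$. In both cases its mean is at most $C\rho$. Since $H(y|x)=D(y)-D(0)$ and $v\mapsto1-e^{-\max(v,0)}$ is 1-Lipschitz, (5.4) follows.

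Finally, on the event of Lemma 5.4, $\widehat\rho$ belongs to the deterministic set

$$\mathcal D\cap\big[\min\{1,2\rho_0\},\,2^{\lceil\beta\rceil+4}\rho_0\big],$$

which has at most $\lceil\beta\rceil+5$ elements. Off this event the error is at most 1. Summing (5.4) over the set shows that the risk is at most $C\rho_0$. Lemma 5.2 completes the proof. □

**Proof of Theorem 3.2** Apply Lemma 5.3 to $P_0$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth and supported in the open unit ball, with $\psi(0)=1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(1/2,1)$. For small $\epsilon>0$ put

$$\phi(z,t)=\epsilon\sum_{k:\,v_k>0}v_k\,\psi\Big(\frac{z-x}{v_k^{1/\beta}}\Big)\chi\Big(\frac t{yt_k}\Big).$$

The terms are supported in disjoint intervals of $t$, and $v_k\le t_k^s\le1$. Hence $\|\phi(\cdot,t)\|_\beta\le C\epsilon$ and $\|\phi(z,\cdot)\|_s\le C\epsilon$.

Define the new conditional distribution by

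$$1-F_1(t|z)=\{1-F_0(t|z)\}\exp\Big(-\int_0^t\phi(z,w)\mathrm dw\Big),\qquad t\ge0.$$

Its hazard $\lambda_0+\phi$ lies in $\mathcal H(\beta,s,L)$ if $\epsilon$ is small. Multiply the latent law of $X$ by $\exp\{\int_0^1\phi(z,w)\mathrm dw\}$ and normalize it. Keep the law of $T$ given $X$. The observed laws then satisfy $\mathrm dP_1/\mathrm dP_0=Q/E_0Q$, where

$$Q=\Big(1+\frac{\phi(X,Y)}{\lambda_0(Y|X)}\Big)\exp\Big(\int_Y^1\phi(X,w)\mathrm dw\Big)$$

if $X\in B(1)$ and $Y\le1$, and $Q=1$ otherwise. For small $\epsilon$ we have $1\le Q\le2$, and (i) and (ii) follow.

By (2.1), given $X\in B(1)$ and $T\le1$, we have $Y\ge T$, and $Y$ has density at most $L$ on $[T,1]$. Therefore

$$\begin{aligned}n\chi^2(P_1,P_0)&\le nE_0(Q-1)^2\le CnE_0\Big[\phi(X,Y)^2+\int_0^1\phi(X,t)^2I(Y\le t)\,\mathrm dt\Big]\\&\le Cn\int_0^1E_0\big[\phi(X,t)^2I(T\le t)\big]\mathrm dt\le C\epsilon^2\sum_kt_kv_k^2N(v_k^{1/\beta},t_k)\le C\epsilon^2,\end{aligned}$$

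where the last inequality uses both parts of (5.1). Fix $\epsilon$ so that this is at most $\log2$. On the other hand,

$$F_1(y|x)-F_0(y|x)\ge e^{-L}\int_0^y\phi(x,t)\mathrm dt=e^{-L}\epsilon y\,2^{-\beta}\rho_1\int\chi .$$

The two-point bound and Lemma 5.2 give (iii). □

**Proof of Theorem 3.3** In $\mathcal P(G)$ we have $1\ge\theta\ge2^dc_1^2e^{-L}$. For $t\le1$ and $z\in B(1)$, the sub-density of $X$ on $\{T\le t\}$ under $P$ is

$$\theta^{-1}f_X(z)\int_{[0,t]}e^{-H(w|z)}G(\mathrm dw),$$

which lies between $cG(t)$ and $CG(t)$. So (A3) holds uniformly, and $N(h,t)\asymp nh^dG(t)$.

We show that $r_n(P)\asymp R_n(G)$. Put $\tau=\beta/(\beta+d)$ and $V(b)=\int_b^1G^{-\tau}$. The second term of (1.1) is then $(n^{-\tau}V(b))^{1/(1+\tau)}$.

Suppose $b$ and $h(\cdot)$ give the value $r$ in (2.2). Hölder's inequality yields

$$V(b)\le\Big(\int_b^1h^\beta\Big)^{1-\tau}\Big(\int_b^1\frac1{h^dG}\Big)^{\tau}\le Cn^\tau r^{1+\tau}.$$

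Hence $R_n(G)\le Cr_n(P)$.

Conversely, let $\rho$ be the value of the braces in (1.1) at some $b$. If $\rho\ge2^{-s-1}$, then $r_n(P)\le1\le C\rho$. Otherwise $b+\rho<1$, and we put $h(t)=(\rho nG(t))^{-1/(\beta+d)}$ for $t>b$. Then

$$\int_b^1h^\beta=(\rho n)^{-\tau}V(b)\le\rho,\qquad\frac1{nh^dG}=\rho h^\beta.$$

Since $h$ is nonincreasing, $h(t)\le1$ for $t>b+\rho$. Using $b+\rho$ and $h$ in (2.2) gives $r_n(P)\le C\rho$.

The upper bound now follows from Theorem 3.1. For the lower bound, apply Theorem 3.2 with $X$ uniform on $B(1)$, $T$ independent with law $G$, and $\lambda_0\equiv L/2$. By (i) and (ii), both models belong to $\mathcal P(G)$.

If (3.1) holds, the choice $b=0$ gives $R_n(G)=O(n^{-\beta/(2\beta+d)})$. Conversely, this order forces near-minimizers $b_n$ in (1.1) to satisfy $b_n\to0$ and $V(b_n)=O(1)$. Monotone convergence then gives (3.1). □

**Proof of Corollary 4.1** For $b\le1/2$, the integral $V(b)$ is of order $1$, $\log(1/b)$ or $b^{1-a\tau}$, according as $a\tau<1$, $a\tau=1$ or $a\tau>1$. In the first case take $b=0$. In the second, $b=1/n$ attains the stated order, and any $b$ attaining it has $\log(1/b)\ge c\log n$. In the third, the two terms of (1.1) are monotone in opposite directions and balance when $nb^{1+a+s(2+d/\beta)}=1$. □

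**Proof of Theorem 4.1** Let $\omega$ be smooth and nondecreasing, with $\omega(0)=0$ and $\omega=1$ on $[y/2,\infty)$. For small $\epsilon>0$ consider the cumulative hazards

$$H_0(t)=t,\qquad H_1(t)=t+\min(t,\epsilon),\qquad H_2(t)=t+\epsilon\omega(t).$$

They satisfy $H_0\le H_2\le H_1$, and $H_0'$ and $H_2'$ lie in $\mathcal H(\beta,s,2)$. In models 0 and 1, let $X,Y,T$ be independent, let $Y$ have cumulative hazard $H_0$ or $H_1$, and let $G(t)=\min(t,1)^a$.

The two observed laws coincide conditionally on $\{Y>\epsilon\}$. Under each, the event $\{Y\le\epsilon\}$ has probability at most $C\epsilon^{1+a}$. So the two sample laws are within total variation distance $1/2$ if $\epsilon=cn^{-1/(1+a)}$.

The map $\pi=H_2^{-1}\circ H_1$ is the identity on $[y/2,\infty)$ and satisfies $t\le\pi(t)\le2t$. Applied to $Y$ and $T$, it turns model 1 into a model 2 with cumulative hazard $H_2$ and truncation law $G\circ\pi^{-1}$. This law lies between $(t/2)^a$ and $t^a$ on $[0,1]$.

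By invariance, $\widetilde F$ has the same distribution in models 1 and 2, and these models have the same target $F(y|x)$. That target differs from the one in model 0 by at least $c\epsilon$. The two-point bound gives the claim in model 0 or in model 2. □

**Proof of Theorem 4.2** Let $S(t)=\mathbb P(Y>t)$, and write $1-F(y|z)=S(y)w(z)$. Then $\|w\|_\beta\le C$ and $0\le w\le e^L$. Given $\{T\le y<Y\}$, an event of $P$-probability at least $e^{-L}y^a$, the covariate has density $2^{-d}w$.

Let $W$ be a bounded kernel on the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $U_i=I(T_i\le y<Y_i)$ and $h=n^{-1/(2\beta+d)}$. Let $\widehat w$ be the projection on $[0,e^L]$ of

$$\frac{2^d\sum_iU_i\,h^{-d}W((X_i-x)/h)}{\max(1,\sum_iU_i)}.$$

By Taylor's formula and (A2), $E|\widehat w-w(x)|\le C\{h^\beta+(nh^d)^{-1/2}\}\le Cn^{-\beta/(2\beta+d)}$.

By (A1), the marginal hazard $-S'/S$ has $\|\cdot\|_s$-norm at most $C$ on $[0,1]$. Apply Theorem 3.1 with $\beta=1$ after replacing every covariate by the constant $x$. Then $N(h,t)\asymp nt^a$, and

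$$r_n\asymp\inf_b\Big\{b^{s+1}+\Big(\frac1n\int_b^1t^{-a}\mathrm dt\Big)^{1/2}\Big\}\asymp n^{-\frac{s+1}{2s+1+a}}.$$

This gives an estimator $\widehat S(y)\in[0,1]$ with error of that order. The estimator $1-\widehat S(y)\widehat w$ attains the stated rate.

For the lower bound, first apply Theorem 3.2 with a constant covariate and $\lambda_0\equiv L/2$, and adjoin an independent uniform $X$ to both models. This gives the second term.

For the first term, keep $X$ uniform and compare $\lambda_0$ with $\lambda_0+\epsilon h^\beta\psi((z-x)/h)\chi(t/y)$, where $h=n^{-1/(2\beta+d)}$. Before normalization, the likelihood ratio differs from 1 by at most $C\epsilon h^\beta I(X\in B(h))$. Hence $n\chi^2\le C\epsilon^2$, while the targets differ by at least $c\epsilon h^\beta$. The two-point bound completes the proof. □

## References

[1] V. Chernozhukov, I. Fernández-Val, A. Galichon, Improving point and interval estimators of monotone functions by rearrangement, *Biometrika*, **96**(2009), 559-575.

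[2] F. Comte, S. Gaïffas, A. Guilloux, Adaptive estimation of the conditional intensity of marker-dependent counting processes, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **47**(2011), 1171-1196.

[3] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence, II, *Annals of Statistics*, **19**(1991), 633-667.

[4] J. Dorn, How much weak overlap can doubly robust t-statistics handle?, arXiv:2504.13273, 2025.

[5] S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, *Mathematical Methods of Statistics*, **14**(2005), 1-27.

[6] M. Hong, X. Xiong, Local polynomial double-smoothing estimation of a conditional distribution function with dependent, *Annals of Applied Mathematics*, **33**(2017), 364-378.

[7] M.C. Iglesias-Pérez, W. González-Manteiga, Strong representation of a generalized product-limit estimator for truncated and censored data with some applications, *Journal of Nonparametric Statistics*, **10**(1999), 213-244.

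[8] E.L. Kaplan, P. Meier, Nonparametric estimation from incomplete observations, *Journal of the American Statistical Association*, **53**(1958), 457-481.

[9] S. Khan, E. Tamer, Irregular identification, support conditions, and inverse weight estimation, *Econometrica*, **78**(2010), 2021-2042.

[10] M. Lemdani, E. Ould-Saïd, N. Poulin, Asymptotic properties of a conditional quantile estimator with randomly truncated data, *Journal of Multivariate Analysis*, **100**(2009), 546-559.

[11] H.Y. Liang, J. de Uña-Álvarez, M.C. Iglesias-Pérez, Local polynomial estimation of a conditional mean function with dependent truncated data, *Test*, **20**(2011), 653-677.

[12] D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Monthly Notices of the Royal Astronomical Society*, **155**(1971), 95-118.

[13] W. Mou, P. Ding, M.J. Wainwright, P.L. Bartlett, Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency, arXiv:2301.06240, 2023.

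[14] C.J. Stone, Optimal rates of convergence for nonparametric estimators, *Annals of Statistics*, **8**(1980), 1348-1360.

[15] W. Stute, J.L. Wang, The central limit theorem under random truncation, *Bernoulli*, **14**(2008), 604-622.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[17] M. Woodroofe, Estimating a distribution function with truncated data, *Annals of Statistics*, **13**(1985), 163-177.

[18] K.L. Xu, Nonparametric inference for conditional quantiles of time series, *Econometric Theory*, **29**(2013), 673-698.

[19] M. Yao, J.F. Wang, L. Lin, Asymptotic normality for a nonparametric estimator of conditional quantile with left-truncated data, *Communications in Statistics-Theory and Methods*, **46**(2017), 6280-6292.

[20] K. Yu, M.C. Jones, Local linear quantile regression, *Journal of the American Statistical Association*, **93**(1998), 228-237.
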